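# How accurately can the critical length of switching intervals be computed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Protasov and Kamalov, the stability of a linear switching system with Hurwitz regimes is decided by switching intervals that exceed the dwell time by at most a critical length $T_{cut}(A)$. Can this length be estimated efficiently? An elementary upper bound overestimates it by a factor $O(\kappa\, d\log d)$, where $d$ is the dimension and $\kappa$ is the ratio of the spectral radius to the stability margin. We prove that, for rational matrices given in binary, reaching the factor $\kappa^{1-\delta}$ is NP-hard for every $\delta>0$. This holds for normal matrices, and for any other bound that could replace $T_{cut}$ in the stability theorem. There is also an unconditional obstacle. In every even dimension $d\ge4$, the function $T_{cut}$ is discontinuous on matrices with simple spectrum. It can drop by a factor arbitrarily close to $d/2$, and never by more than $d$. Finally, we compute $T_{cut}$ up to the factor $2d$ in time polynomial in the input length and in the largest ratio $|\lambda|/|\mathrm{Re}\,\lambda|$ over the spectrum.

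## 1. Introduction

Let $\dot{\boldsymbol x}(t)=A(t)\boldsymbol x(t)$ be a linear switching system in $\mathbb R^d$ with a dwell time $m>0$. Thus $A(\cdot)$ is piecewise constant, takes values in a given set of *regimes*, and keeps each value on a *switching interval* of length at least $m$. The system is *stable* if all its trajectories tend to zero; see [7] for the background.

Protasov and Kamalov [11], [6], [12] found that long switching intervals can be ignored. For a Hurwitz regime $A$, it is enough to inspect the intervals of length at most $m+T_{cut}(A)$. Here $T_{cut}(A)$ is the last moment at which a generic trajectory of $\dot{\boldsymbol x}=A\boldsymbol x$ lies on the boundary of its symmetrized convex hull. In [12] this number is computed by bisection and a Remez-type algorithm. The algorithm converges linearly under a nondegeneracy assumption, and it was tested for $d\le12$.

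Deciding the stability of a switching system is NP-hard [5]. However, $T_{cut}$ depends on the minimal polynomial of a single matrix, and one may hope that it is easy to find. Even a rough upper bound would serve the same purpose. So we ask: *how close to $T_{cut}(A)$ can an efficiently computable bound be?* To our knowledge, no lower bounds for this problem have been published.

For a Hurwitz matrix $A$, let $\lambda$ run over its eigenvalues and put
$$
\sigma=\min|\mathrm{Re}\,\lambda|,\qquad \rho=\max|\lambda|,\qquad \kappa=\frac{\rho}{\sigma},\qquad Q=\max\frac{|\lambda|}{|\mathrm{Re}\,\lambda|}\le\kappa .
$$
If $A$ is rational, $L$ denotes the length of its binary encoding. Throughout the paper, $A$ is not a multiple of the identity.

The number $\sigma^{-1}d\ln 2d$ is an upper bound for $T_{cut}$, accurate up to a factor $O(\kappa\,d\log d)$. Our main result says that this crude bound is essentially the best one available in polynomial time. By Theorem 1 in Section 4, it is NP-hard to distinguish $T_{cut}<2\pi$ from $T_{cut}\ge K$, where $K$ may be exponentially large. Unless P = NP, this excludes the factors $\kappa^{1-\delta}$ and $2^{L^{1-\delta}}$. The hard matrices are block diagonal with blocks of size at most two, so their spectra are given explicitly. Another definition of the critical length would not help: in the second case there is a system with two regimes that is stable for intervals of length below $K$ and unstable without this restriction.

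In Section 5 we show that $T_{cut}$ is discontinuous, and we find its largest drop in even dimensions up to a factor of two (Theorem 2). Consequently, in those dimensions no upper bound that depends continuously on the matrix can guarantee a factor smaller than $d/2$. Section 6 complements both results. The factor $2d$ is reached in time polynomial in $L$ and $Q$ (Theorem 3), and hence in polynomial time for real spectra and for positive systems.

Encoding combinatorial problems in trigonometric sums with large frequencies goes back to Plaisted [10]. Bell, Delvenne, Jungers and Blondel [1] used flows on a torus to prove that the nonnegativity of a quasipolynomial is NP-hard to decide. Those results concern one given function. The value $T_{cut}$ depends on a whole space of functions, so the instance has to be placed in the spectrum alone. We do this by choosing the damping rates. The choice imitates the maximum principle for the generator of a jump process, and it is related to Pitowsky's hardness theorem for correlation polytopes [9].

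## 2. Cut tail points and the hull time

Let $n\in[2,d]$ be the degree of the minimal polynomial of $A$. The quasipolynomials $p(t)=(\boldsymbol y,e^{tA}\boldsymbol x)$ form an $n$-dimensional shift-invariant space $\mathcal P_A$. We write $\|p\|$ for the uniform norm on $[0,\infty)$ and $\|p\|_T$ for the uniform norm on $[0,T]$.

We use the following description of the critical length [12, Proposition 1 and Theorem 3], which may be taken as its definition:

*$T_{cut}(A)$ is the largest $T$ such that $|p(T)|=\|p\|$ for some nonzero $p\in\mathcal P_A$.*

Our lower bounds hold for a smaller quantity.

**Definition 1.** The *hull time* $T_{hull}(A)$ is the smallest $T$ such that $\|p\|_T=\|p\|$ for all $p\in\mathcal P_A$.

This is the moment when the symmetrized convex hull of a generic trajectory stops growing. The analogous interval for weighted algebraic polynomials was studied by Mhaskar and Saff [8]. Clearly, $T_{hull}\le T_{cut}$.

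Let $(S_sp)(t)=p(t-s)$, and let $\lambda_1,\dots,\lambda_n$ be the roots of the minimal polynomial. Then
$$
\prod_{j=1}^n\bigl(I-e^{\lambda_js}S_s\bigr)\,p=0,\qquad p\in\mathcal P_A. \tag{1}
$$
The use of this identity is standard in Turán's power sum method [13]. It gives the following a priori bounds, which we do not try to optimize.

**Proposition 1.** *For every Hurwitz matrix,*
$$
\frac{2}{5\rho}\le T_{hull}\le T_{cut}\le\frac{n\ln 2n}{\sigma}.
$$

**Proof.** Take $s=\sigma^{-1}\ln 2n$. By (1), $p(t)=\sum_{j=1}^nc_jp(t-js)$ with $\sum|c_j|\le(1+\frac1{2n})^n-1<1$. Hence $|p(t)|<\|p\|$ whenever $t\ge ns$ and $p\ne0$.

The minimal polynomial has a real factor $z^2+az+b$ with $0<a\le2\rho$ and $0<b\le\rho^2$. Let $p\in\mathcal P_A$ solve $p''+ap'+bp=0$, $p(0)=0$, $p'(0)=1$. As long as $p'\ge0$, we have $p'\le1$ and $0\le p\le t$, and therefore $p'(t)\ge1-2\rho t-\rho^2t^2/2$. So $p$ strictly increases on $[0,\frac2{5\rho}]$. $\square$

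The next statement bounds $T_{cut}$ from above once the hull has almost stopped growing.

**Proposition 2.** *Let $0<s_0<T$ and*
$$
0\le\eta<\frac12\Bigl(\frac{1-e^{-\sigma s_0}}{2n}\Bigr)^n. \tag{2}
$$
*If $|p(T)|\le(1+\eta)\|p\|_{T-s_0}$ for all $p\in\mathcal P_A$, then $T_{cut}<nT$.*

**Proof.** The unit ball dual to $\|\cdot\|_{T-s_0}$ is the symmetrized convex hull of the evaluations at the points of $[0,T-s_0]$. By Carathéodory's theorem, each of its boundary points is a convex combination of $n$ signed evaluations. Apply this to the normalized functional $p\mapsto p(T)$ and use shift invariance. We get, for all $p$ and $t$,
$$
p(t)=\sum_{i=1}^n\mu_i\,p(t-s_i),\qquad s_i\in[s_0,T],\qquad\sum|\mu_i|\le1+\eta .
$$

Suppose that $p(t_0)=\|p\|=1$ for some $t_0\ge nT$. Then $\sum|\mu_i|\ge1$, so we may assume $|\mu_1|\ge1/n$. Put $s=s_1$, $\theta=\mathrm{sign}\,\mu_1$ and $e_j=1-\theta^jp(t_0-js)$ for $j=0,\dots,n$. These numbers are nonnegative, and $e_0=0$. For $j<n$ we have $t_0-js\ge T$, so
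$$
1-e_j\le|\mu_1|(1-e_{j+1})+\sum_{i>1}|\mu_i|\le1+\eta-\frac{e_{j+1}}n .
$$
Thus $e_{j+1}\le n(e_j+\eta)$, and all $e_j$ are at most $2n^n\eta$.

Let $\chi(z)=\prod_j(1-\theta e^{\lambda_js}z)=\sum_jc_jz^j$. By (1), $\sum c_j(1-e_j)=0$. Since $\sum|c_j|\le2^n$,
$$
(1-e^{-\sigma s_0})^n\le|\chi(1)|=\Bigl|\sum c_je_j\Bigr|\le2(2n)^n\eta ,
$$
contrary to (2). $\square$

Take $\eta=0$ and $T=T_{hull}+s_0$, and let $s_0\to0$. This gives

**Corollary 1.** $T_{hull}\le T_{cut}\le n\,T_{hull}$.

## 3. Systems with two regimes

We now describe the bounds that could take the place of $m+T_{cut}$.

**Definition 2.** A number $M\ge m$ is a *sufficient bound* for a Hurwitz matrix $A$ and a dwell time $m$ if the following holds for every Hurwitz matrix $B$ of the same size. Whenever the system $\{A,B\}$ is stable with the intervals of $A$ restricted to lengths in $[m,M]$, it is also stable with no upper restriction.

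**Theorem A** [6, Theorem 1]. *The number $m+T_{cut}(A)$ is a sufficient bound.*

We need only the following simple converse.

**Proposition 3.** *Every sufficient bound is at least $T_{hull}(A)$.*

**Proof.** Let $m\le M<T_{hull}$. There are $p(t)=(\boldsymbol y,e^{tA}\boldsymbol x)$ and $t_1>M$ with $\|p\|_M<|p(t_1)|$. After a small perturbation and a rescaling, $p(0)=1$. Then $\|p\|_M\ge1$, and $\Pi\boldsymbol z=(\boldsymbol y,\boldsymbol z)\boldsymbol x$ is a projection. Choose $\beta>0$ with $\|p\|_M<e^{\beta m}<|p(t_1)|$. For a large $\Lambda$, put
$$
B=-\beta\Pi-\Lambda(I-\Pi),\qquad\text{so that}\qquad e^{tB}=e^{-\beta t}\Pi+e^{-\Lambda t}(I-\Pi).
$$

Equip $\mathbb R^d$ with the norm $|(\boldsymbol y,\boldsymbol z)|+C|\boldsymbol z-\Pi\boldsymbol z|$, where $C=\max_{0\le\tau\le M}|e^{\tau A^T}\boldsymbol y|$. The vector $\boldsymbol x$ has norm one, and
$$
(\boldsymbol y,e^{\tau A}\boldsymbol z)=p(\tau)(\boldsymbol y,\boldsymbol z)+(e^{\tau A^T}\boldsymbol y,\ \boldsymbol z-\Pi\boldsymbol z).
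$$
Hence the operator $\Pi e^{\tau A}$ has norm at most $\|p\|_M$ for $\tau\le M$. For all $t\ge m$ and $\tau\le M$, the norm of $e^{tB}e^{\tau A}$ is therefore at most $e^{-\beta m}\|p\|_M+O(e^{-\Lambda m})$, which is less than one for large $\Lambda$. Both regimes are Hurwitz, so the restricted system is stable.

As $\Lambda\to\infty$, the spectral radius of $e^{mB}e^{t_1A}$ tends to $e^{-\beta m}|p(t_1)|>1$. So the unrestricted system is unstable. $\square$

## 4. Weakly damped oscillators and NP-hardness

Let $\Omega$ be a finite set of nonnegative integers containing $0$, and let $\alpha_\omega\in(0,3]$ for $\omega\in\Omega$. Denote by $A_\varepsilon$ the block diagonal matrix with the blocks
$$
(-\varepsilon\alpha_0)\qquad\text{and}\qquad
\begin{pmatrix}-\varepsilon\alpha_\omega&-\omega\\ \omega&-\varepsilon\alpha_\omega\end{pmatrix},\quad\omega\in\Omega\setminus\{0\}.
$$
It is a normal Hurwitz matrix of size $d=2|\Omega|-1$ with simple spectrum. Depending on the rates $\alpha_\omega$, its critical length may stay below one period or grow as $1/\varepsilon$.

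**Proposition 4.** *Let $0<c\le1$ and $0<\varepsilon\le c/(400d)$.*

*(a) Suppose that for some real $t_*$,*
$$
|\alpha_\omega-c-1+\cos\omega t_*|\le\frac c{4d}\qquad\text{for all }\omega\in\Omega. \tag{3}
$$
*Then $T_{cut}(A_\varepsilon)<2\pi$.*

*(b) Suppose that some real polynomial $q(t)=\sum_{\omega\in\Omega}a_\omega\cos\omega t$ satisfies*
$$
\|q\|=q(0)=1,\qquad\sum|a_\omega|\le2,\qquad\sum\alpha_\omega a_\omega\le-c. \tag{4}
$$
*Then $T_{hull}(A_\varepsilon)\ge c^2/(432\,\varepsilon)$.*

**Proof.** (a) Assume that $p(T)=\|p\|=1$ for some $p\in\mathcal P_{A_\varepsilon}$ and $T\ge2\pi$. Write
$$
p(T+s)=\sum_\omega e^{-\varepsilon\alpha_\omega s}\,\mathrm{Re}\,(a_\omega e^{i\omega s})
$$
with real $a_0$. Put $q(s)=\sum\mathrm{Re}\,(a_\omega e^{i\omega s})$ and $S=\sum|a_\omega|$.

Comparing $q(s)$ with $p(T+s)$ on $[0,2\pi]$ gives $\|q\|\le1+20\varepsilon S$. The formulas for the Fourier coefficients give $S\le d\,\|q\|$. Hence $S\le2d$ and $\|q\|\le1+40d\varepsilon$.

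We have $\sum\mathrm{Re}\,a_\omega=1$, so by (3),
$$
\sum\alpha_\omega\,\mathrm{Re}\,a_\omega\ \ge\ c+1-\frac{q(t_*)+q(-t_*)}2-\frac{cS}{4d}\ \ge\ \frac c2-40d\varepsilon .
$$
Now go back by one period. Since $|e^x-1-x|\le x^2$ on $[0,1]$,
$$
\begin{aligned}
p(T-2\pi)=\sum e^{2\pi\varepsilon\alpha_\omega}\,\mathrm{Re}\,a_\omega
&\ge1+2\pi\varepsilon\Bigl(\frac c2-40d\varepsilon\Bigr)-2d\,(6\pi\varepsilon)^2\\
&\ge1+2\pi\varepsilon\Bigl(\frac c2-154d\varepsilon\Bigr)>1 .
\end{aligned}
$$
This contradicts $\|p\|=1$.

(b) Put $p(t)=\sum a_\omega e^{-\varepsilon\alpha_\omega t}\cos\omega t$. Comparison with $q$ gives $\|p\|_T\le1+6\varepsilon T$ for every $T$. If $t$ is a positive multiple of $2\pi$, then (4) and the inequality $|e^{-x}-1+x|\le x^2/2$, $x\ge0$, give
$$
p(t)\ge1+c\,\varepsilon t-9\varepsilon^2t^2 .
$$
The segment $[\frac c{36\varepsilon},\frac c{18\varepsilon}]$ is longer than $2\pi$, so it contains such a $t$. At this point $p(t)\ge1+c^2/72$. Therefore $6\varepsilon T_{hull}\ge c^2/72$. $\square$

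We now choose $\Omega$ and $\alpha_\omega$ so that a proper colouring of a graph supplies $t_*$, while the absence of a colouring supplies $q$.

**Theorem 1.** *Given a connected graph with $N\ge2$ vertices and $R$ edges, and an integer $K\ge7$ in binary, one can construct in polynomial time a rational normal Hurwitz matrix $A$ with simple spectrum such that*

1. *if the graph is 3-colourable, then $T_{cut}(A)<2\pi$;*
2. *otherwise, $T_{cut}(A)\ge T_{hull}(A)\ge K$.*

*Moreover, $d=12R+3$, $\ \kappa\le2^{O(N\log N)}K$ and $L=O(N^4+N^2\log K)$.*

**Proof.** *The matrix.* Put $d=12R+3$ and
$$
\gamma=\frac1{16N^2R},\qquad c=\frac\gamma{18},\qquad W=\frac{78\,d}c,\qquad\varepsilon=\frac{c^2}{432\,dK}.
$$
Then $W$ is an integer divisible by $6$, and $\varepsilon\le c/(400d)$. Number the vertices $1,\dots,N$. To each edge $e=uv$ with $u<v$, assign the integer $w_e=W^v-W^u$. The set $\Omega$ and the rates $\alpha_\omega=c+\psi_\omega$ are given by the table, where $e$ runs over the edges and $j=1,2$.

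| $\omega$ | $0$ | $1$ | $jw_e$ | $jw_e\pm1$ |
|---|---|---|---|---|
| $\psi_\omega$ | $0$ | $2$ | $3/2$ | $1/2$ |

These $6R+2$ frequencies are distinct, because an expansion in base $W$ with digits $0,\pm1,\pm2$ is unique. Let $A=A_\varepsilon$. We have $\sigma=c\varepsilon$ and $\rho\le3W^N$. The bounds on $\kappa$ and $L$ follow.

*Case 1. The graph has a proper colouring $g$ with values $0,1,2$.* Put
$$
t_*=2\pi\Bigl(\frac12+\sum_{v=1}^N\frac{g(v)}{3W^v}\Bigr).
$$
Since $6$ divides $W$, there are $r_0,\dots,r_N\in[0,2\pi/W]$ such that
$$
t_*=\pi+r_0,\qquad W^vt_*\equiv\frac{2\pi g(v)}3+r_v\pmod{2\pi}.
$$
The ends of each edge have different colours. So, modulo $2\pi$ and up to an error of $6\pi/W$, the angle $jw_et_*$ equals $\pm2\pi/3$, and each of the angles $(jw_e\pm1)t_*$ equals $\pi/3$ or $-\pi/3$. Therefore
$$
|\cos\omega t_*-(1-\psi_\omega)|\le\frac{6\pi}W\le\frac c{4d},\qquad\omega\in\Omega .
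$$
By Proposition 4(a), $T_{cut}<2\pi$.

*Case 2. There is no proper colouring.* Consider
$$
f(t)=\frac1R\sum_e(1+2\cos w_et)^2=3+\frac1R\sum_e\bigl(4\cos w_et+2\cos2w_et\bigr).
$$
We claim that $f\ge\gamma$ everywhere. For $x\in[0,\pi]$,
$$
|1+2\cos x|=4\sin\frac{x+2\pi/3}2\,\sin\frac{|x-2\pi/3|}2\ge\frac12\Bigl|x-\frac{2\pi}3\Bigr| .
$$
If $f(t)<\gamma$, then $|1+2\cos w_et|<\frac1{4N}$ for every edge. So each $w_et$ is within $\frac1{2N}$ of $\pm2\pi/3$ modulo $2\pi$. Summing along a path from the vertex $1$, we see that each angle $(W^v-W)t$ is within $1/2$ of $2\pi g(v)/3$ modulo $2\pi$, for some $g(v)\in\{0,1,2\}$. For an edge $uv$, the angle $2\pi(g(v)-g(u))/3$ is then within $3/2<2\pi/3$ of $\pm2\pi/3$. Hence $g(u)\ne g(v)$, and $g$ is a proper colouring. This contradiction proves the claim.

Now put
$$
q(t)=1-\frac1{18}\,(1-\cos t)\bigl(f(t)-\gamma\bigr).
$$
Since $\gamma\le f\le9$, we have $0\le q\le1=q(0)$. Write $f=3+\sum f_\omega\cos\omega t$, where $\omega$ runs over the numbers $jw_e$. Then $f_\omega>0$, $\ \sum f_\omega=6$, and
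$$
(1-\cos t)(f-\gamma)=(3-\gamma)(1-\cos t)+\sum f_\omega\Bigl(\cos\omega t-\frac{\cos(\omega+1)t+\cos(\omega-1)t}2\Bigr).
$$
So all frequencies of $q$ belong to $\Omega$. Its coefficients $a_\omega$ satisfy $\sum|a_\omega|\le2$ and
$$
\sum\psi_\omega a_\omega=-\frac1{18}\Bigl(-2(3-\gamma)+6\Bigl(\frac32-\frac12\Bigr)\Bigr)=-\frac\gamma9=-2c .
$$
Since $\sum a_\omega=1$, we get $\sum\alpha_\omega a_\omega=-c$. By Proposition 4(b), $T_{hull}\ge dK\ge K$. $\square$

**Corollary 2.** *Fix $\delta\in(0,1)$ and $C\ge0$, and let $F=L^C\kappa^{1-\delta}$ or $F=2^{L^{1-\delta}}$. Unless P = NP, no polynomial-time algorithm finds, for every rational normal Hurwitz matrix $A$,*

*(a) a number $T$ with $T_{cut}\le T\le F\,T_{cut}$, or*

*(b) a sufficient bound $M$ for the dwell time $m=1$ with $M\le F\,(m+T_{cut})$.*

**Proof.** Apply Theorem 1 with $K=2^{N^a}$, where the integer $a\ge2$ satisfies $(a+2)(1-\delta)<a$. Then $\kappa\le K^{1+o(1)}$ and $L=O(N^{a+2})$, so $8F<K$ for large $N$.

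If the graph is 3-colourable, the output is at most $8F<K$. Otherwise it is at least $T_{hull}\ge K$; for (b) this follows from Proposition 3. So the algorithm decides 3-colourability, which is NP-complete [3]. $\square$

**Remark 1.** The exponent of $\kappa$ is sharp. By Proposition 1 and Theorem A, the number $T=\sigma^{-1}d\ln2d$ solves (a), and $m+T$ solves (b), with $F=\frac52\,\kappa\,d\ln2d$.

## 5. Jumps of the critical length

At a multiple eigenvalue, a perturbation can enlarge the space $\mathcal P_A$, so a discontinuity of $T_{cut}$ is to be expected there. We show that large jumps also occur when the spectrum is simple.

**Theorem 2.** *(a) For every Hurwitz $d\times d$ matrix $A$,*
$$
\liminf_{A'\to A}T_{cut}(A')\ge\frac1d\,T_{cut}(A).
$$

*(b) For every even $d\ge4$ and every $\delta>0$, there is a normal Hurwitz $d\times d$ matrix $A$ with simple spectrum such that, for all $\eta\in(0,\sigma)$,*
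$$
T_{cut}(A-\eta I)\le1,\qquad T_{hull}(A+\eta I)\ge T_{cut}(A)\ge\frac d2-\delta .
$$

**Proof.** (a) If $T<T_{hull}(A)$, then $\|p\|_T<|p(t_1)|$ for some $t_1$ and some $p(t)=(\boldsymbol y,e^{tA}\boldsymbol x)$. This strict inequality survives a small change of $A$. Hence $\liminf T_{cut}(A')\ge T_{hull}(A)$, and Corollary 1 applies.

(b) Let $d=2k$. We construct a space whose elements satisfy a non-expanding recurrence, while one of them keeps its maximal modulus for $k-1$ steps.

*Step 1. A trigonometric polynomial with $k$ close maxima.* Let $\mathcal T$ be the span of $\cos\pi(2j-1)t$ and $\sin\pi(2j-1)t$, $j=1,\dots,k$. Its elements satisfy $q(t+1)=-q(t)$. A nonzero element has at most $4k-2$ zeros on a period, and so at most $2k-1$ zeros on a half-open interval of length one, counting multiplicities. Therefore every Hermite interpolation problem with $2k$ conditions on such an interval has a unique solution in $\mathcal T$.

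Take a small irrational $h\in(0,\delta/k)$ and put $t_i=1-ih$ for $i=1,\dots,k$. Define $q\in\mathcal T$ by
$$
q(t_i)=1,\qquad q'(t_i)=0,\qquad i=1,\dots,k. \tag{5}
$$
The function $q'\in\mathcal T$ is nonzero. It vanishes at the $k$ nodes and, by Rolle's theorem, at $k-1$ points between them. So these zeros are simple, and there are no others on $[t_k,t_k+1)$. In particular, $q$ strictly decreases from $1$ to $-1$ on $[t_1,t_k+1]$. Maxima and minima alternate, so $q''(t_i)<0$ for all $i$.

As $h\to0$, the polynomial $q$ converges to a Hermite interpolant with a single node of multiplicity $2k$. So $q'$ stays bounded, and $q>0$ on $[t_k,t_1]$ for small $h$. Fix such an $h$. Then $|q|<1$ on $[0,1]$ outside the nodes.

*Step 2. The matrix.* Consider the equation
$$
1+(1-\mu)e^{-\lambda}+\mu e^{-(1-h)\lambda}=0 .
$$
For $\mu=0$ it has the simple roots $\pm\pi i(2j-1)$, $j=1,\dots,k$. For small $\mu>0$ they move to $k$ nearby conjugate pairs. A root with $\mathrm{Re}\,\lambda\ge0$ would satisfy $e^{-\lambda}=e^{-(1-h)\lambda}=-1$, which is impossible for irrational $h$. Let $A$ be a real normal matrix with these $2k$ eigenvalues. It is Hurwitz, and every $p\in\mathcal P_A$ satisfies
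$$
p(t)=-(1-\mu)\,p(t-1)-\mu\,p(t-1+h). \tag{6}
$$
Induction with the step $1-h$ gives $\|p\|=\|p\|_1$. Thus $T_{hull}(A)\le1$.

*Step 3. A late maximum.* For small $\mu$, the problem (5) has a solution $p\in\mathcal P_A$, and $p\to q$ in $C^2[0,1]$ as $\mu\to0$. Hence, for small $\mu$, the function $p$ is positive and concave near the nodes, and $|p|<1$ on the rest of $[0,1]$. So $\|p\|=\|p\|_1=1$.

Since $t_i+h=t_{i-1}$, equation (6) gives by induction
$$
p(t_i+j)=(-1)^j,\qquad0\le j<i\le k .
$$
Taking $i=k$ and $j=k-1$, we obtain $T_{cut}(A)\ge k-kh\ge d/2-\delta$.

*Step 4. The perturbations.* We have $\mathcal P_{A\pm\eta I}=e^{\pm\eta t}\mathcal P_A$. Suppose a nonzero function attains its largest modulus at a point $T$. After multiplication by $e^{\eta t}$, its modulus at $T$ is strictly larger than at all earlier points. Hence
$$
T_{cut}(A-\eta I)\le T_{hull}(A)\le1,\qquad T_{cut}(A)\le T_{hull}(A+\eta I).\qquad\square
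$$

**Corollary 3.** *Let $d\ge4$ be even. Let $T(A)\ge T_{hull}(A)$ be a continuous function on the Hurwitz $d\times d$ matrices with simple spectrum. Then $\sup_AT(A)/T_{cut}(A)\ge d/2$.*

Indeed, for the matrix in Theorem 2(b), the values $T(A+\eta I)$ and $T(A-\eta I)$ have the same limit as $\eta\to0$.

**Remark 2.** The method of [12] recognizes the inequality $T>T_{cut}$ by checking that $\min\{\|p\|_T:\ p(T)=1\}$ exceeds one. For the matrix $A-\eta I$ above and $T=T_{cut}(A)\ge d/2-\delta$, this minimum is at most $e^{\eta T}$, although $T_{cut}(A-\eta I)\le1$. So no fixed tolerance in that extremal problem guarantees a small error in $T_{cut}$, even for $d=4$.

## 6. Computing the critical length up to the factor $2d$

Proposition 2 gives a test that tolerates rounding errors, at the price of a factor of order $d$.

We call a positive quantity *moderate* if the absolute value of its logarithm is bounded by a fixed polynomial in $L$. The moduli of the nonzero eigenvalues of $A$ and of $A\otimes I+I\otimes A$ are moderate. The second matrix has the eigenvalue $-2\sigma$, so $\rho$ and $\sigma$ are both moderate.

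**Algorithm.** *Initialisation.* Find the minimal polynomial of $A$ and its degree $n$. Choose a moderate $T_0\le\frac2{5\rho}$ and a moderate $\eta$ satisfying (2) with $s_0=T_0/3$. Both may be taken to be powers of two. Put $T_j=(4/3)^jT_0$.

*Main loop.* For $j=0,1,\dots$, find a rational number $\tilde\nu_j$ within $\eta/2$ of
$$
\nu_j=\max\bigl\{p(T_{j+1}):\ p\in\mathcal P_A,\ \|p\|_{T_j}\le1\bigr\}.
$$

*Termination.* At the first $j$ with $\tilde\nu_j\le1+\eta/2$, return $T=nT_{j+1}$.

For the main loop we use the following form of the ellipsoid method.

**Theorem B** [4, Section 4.3]. *Suppose the unit ball of a norm on $\mathbb R^n$ lies between two Euclidean balls centred at the origin, with given rational radii. Suppose an oracle evaluates the norm at rational points with any requested precision. Then the maximum of a rational linear functional on the unit ball can be found with error $2^{-b}$ in oracle time polynomial in $n$, $b$ and the length of the data.*

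**Theorem 3.** *For every rational Hurwitz matrix, the algorithm returns a number $T$ with*
$$
T_{cut}\le T\le2d\,T_{hull}\le2d\,T_{cut}.
$$
*It can be run in time polynomial in $L$ and $Q$.*

**Proof.** *Correctness.* If $T_j\ge T_{hull}$, then $\nu_j\le1$ and the algorithm stops. By Proposition 1, the number of iterations is polynomial in $L$, and all the $T_j$ that occur are moderate.

At termination $\nu_j\le1+\eta$, so $T_{cut}<T$ by Proposition 2. If $j>0$, then $\nu_{j-1}>1$. Hence $T_{j-1}<T_{hull}$, and $T=\frac{16}9nT_{j-1}\le2d\,T_{hull}$. If $j=0$, the same bound follows from $T_0\le T_{hull}$.

It remains to compute $\nu_j$ by Theorem B. Let $C$ be the companion matrix of the minimal polynomial. Then $p(t)=(\boldsymbol e_1,e^{tC}\boldsymbol z)$, where $\boldsymbol z=(p(0),\dots,p^{(n-1)}(0))$. We regard $\|p\|_{T_j}$ as a norm of $\boldsymbol z$.

*The radii.* For complex $t$ in the sector $|\mathrm{Im}\,t|\le Q^{-1}\mathrm{Re}\,t$, we have $\mathrm{Re}\,(\lambda t)\le0$ on the convex hull of the spectrum. So the divided differences of $\lambda\mapsto e^{\lambda t}$ of order $r$ on the spectrum are at most $|t|^r$ in modulus. Newton's interpolation formula gives
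$$
\|e^{tC}\|\le\sum_{r<n}\bigl(2|t|\,\|C\|\bigr)^r. \tag{7}
$$
Hence the unit ball contains a ball of moderate radius.

For the outer radius, use Taylor's formula with a step $h\le\min\{1,\ 1/(n\|C\|)\}$. The vector $(p(ih))_{i=0}^{n-1}$ equals $V_h\boldsymbol z$ up to an error $C_1h^n|\boldsymbol z|$, where $V_h=((ih)^r/r!)_{i,r=0}^{n-1}$ and $\|V_h^{-1}\|\le C_2h^{1-n}$. The constants $C_1,C_2$ can be taken moderate. Choose a moderate $h$ that also satisfies $C_1C_2h\le1/2$ and $nh\le T_0$. Then $|\boldsymbol z|\le2C_2h^{1-n}\|p\|_{T_j}$.

*Evaluating the exponential.* For a moderate rational $t$, we find $e^{tC}$ by summing the Taylor series of $e^{2^{-r}tC}$ and squaring $r$ times, with $r$ polynomial in $L$. By (7), each squaring multiplies the error by at most a moderate factor. So $b$ correct digits cost polynomial time. In particular, the functional $p\mapsto p(T_{j+1})$ can be replaced by a sufficiently close rational one.

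*Evaluating the norm.* By approximating the eigenvalues, find an integer $\bar Q\in[Q,3Q]$. Take a moderate power of two $\tau\le\min\{T_0,\ 1/\|C\|\}$. Cover $[\tau,T_j]$ by the segments $[2^i\tau,2^{i+1}\tau]$, and cut each of them into $4\bar Q$ equal pieces. The number of pieces is polynomial in $L$ and $Q$.

If a piece starts at $t$, then the disc of radius $t/(2\bar Q)$ about $t$ lies in the sector, and the length of the piece is at most half of this radius. By (7) and Cauchy's inequalities, the Taylor polynomial of $p$ of degree $r$ approximates it on the piece with error at most $C_3\,2^{-r}|\boldsymbol z|$, where $C_3$ is moderate. The same holds on $[0,\tau]$.

We round the Taylor coefficients and maximize the modulus of each resulting polynomial on the corresponding part of $[0,T_j]$ by real root isolation. This gives $\|p\|_{T_j}$ with error $2^{-b}$ in time polynomial in $L$, $Q$, $b$ and the length of $\boldsymbol z$. Theorem B completes the proof. $\square$

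**Remark 3.** For a real spectrum, $Q=1$. For a Hurwitz matrix with nonnegative off-diagonal entries, the Dmitriev–Dynkin theorem [2] gives $|\mathrm{Im}\,\lambda|\le|\mathrm{Re}\,\lambda|\cot(\pi/d)$, so $Q\le d/2$. In both cases the running time is polynomial in $L$. For general matrices, Corollary 2 shows that the dependence on $Q$ cannot be removed unless P = NP.

## 7. An example and open questions

The mechanism of Theorem 1 is visible already in dimension five.

**Example 1.** Let $\Omega=\{0,1,2\}$, $c=1/4$ and $\varepsilon\le1/8000$. For the rates $(\alpha_0,\alpha_1,\alpha_2)=(\frac14,\frac54,\frac94)$, condition (3) holds with $t_*=\pi/2$. Hence $T_{cut}<2\pi$, however small $\varepsilon$ is.

Now replace $\alpha_1$ by $\frac14$. The frequencies, the stability margin and the spectral radius do not change. The polynomial
$$
q(t)=1-\tfrac12(1-\cos t)^2=\tfrac14+\cos t-\tfrac14\cos2t
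$$
satisfies (4), because $\frac1{16}+\frac14-\frac9{16}=-\frac14$. So $T_{hull}\ge1/(6912\,\varepsilon)$, and every sufficient bound tends to infinity as $\varepsilon\to0$.

Two questions remain open. Theorem 2 places the largest drop of $T_{cut}$ in even dimensions between $d/2$ and $d$, and we do not know its exact value. We also do not know whether, for exact rational data, the factor $2d$ in Theorem 3 can be replaced by a constant. By Corollary 3, the output of such an algorithm could not be given by a continuous function of the matrix.
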